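# Flatter Models, Larger Outliers: Implicit Bias Inflates the Residual Stream of Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

After a language model reaches the optimal pre-training loss, SGD keeps lowering the trace of the Hessian. We ask how flat a transformer can become, and what it must do to get there. We show that 1) the trace has an explicit floor that depends on the language but not on the model size, and 2) the floor can be approached only by growing outliers, that is, residual coordinates that dominate the final normalization while the output ignores them. The floor is zero if this normalization has no bias, and a nuclear norm of the log-probability matrix if it has one. One spare residual coordinate suffices to approach it. We then prove that the limiting flow of SGD produces such outliers. At any depth, a trajectory that comes close enough to the floor and exists for all time converges to it. In zero-layer transformers, the trace decays as $t^{-1/4}$, the residual norm grows as $t^{3/8}$, and the outlier ratio grows as $t^{1/4}$. This happens from an open set of initializations that need not contain outliers, and the loss never changes.

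## 1 Introduction

Training does not end when the loss stops moving. Liu et al. [2022] studied the *saturation regime*, in which a language model predicts the true conditional probabilities. They proved that SGD then drifts among the optimal models so as to lower the trace of the Hessian, and they observed that flatter models transfer better. They also observed that larger models are flatter. Their explanation is that a small transformer embeds into a large one, which leaves more room to flatten.

This paper asks what that room is used for. *How flat can a saturated transformer be, and what does it look like when it is nearly that flat?*

The answer is decided by the last normalization layer, and has three parts:

- **Flatness requires outliers.** For every backbone, the trace of the Hessian exceeds an explicit floor. Near the floor, the activations that carry the prediction must be tiny compared with others that the output ignores.
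- **The benefit of size is bounded.** A transformer approaches the floor once it has one more residual coordinate than an unnormalized transformer needs to fit the language regularly. Further width or depth does not lower the infimum.
- **The implicit bias grows the outliers.** The flow that describes SGD at saturation drives the outlier ratio to infinity from all sufficiently flat models, as long as it exists. In zero-layer transformers it also creates outliers where there were none.

Large coordinates with very small normalization weights are common in trained language models. Qiu et al. [2026] call them *residual sinks*, show experimentally that they rescale the other features, and leave open why training wants this rescaling. Our results derive both the outliers and their small weights from the implicit bias of SGD.

Sections 3 and 4 determine the floor. Section 5 treats the dynamics at any depth, and Section 6 gives exact rates.

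## 2 Related Work

**Implicit bias and flatness.** Blanc et al. [2020], Damian et al. [2021] and Li et al. [2022] showed that label noise lowers the trace of the Hessian. Liu et al. [2022] carried this over to language modeling. Rescaling can change sharpness without changing the function [Dinh et al., 2017], and scale-invariant weights can be flattened by enlarging them [Lyu et al., 2022]. The final gain and the unembedding are not scale-invariant, and they are what forces outliers. Flattest minima have been related to nuclear norms in matrix factorization [Ding et al., 2022] and characterized in two-layer networks, including simplified normalized ones [Wen et al., 2023]. We use the known technique of tracking the quantities attached to symmetries of the loss [Kunin et al., 2021; Ziyin et al., 2024].

**Outliers in transformers.** Outlier features and massive activations were documented by Kovaleva et al. [2021], Dettmers et al. [2022] and Sun et al. [2024]. Two recent results are closest to ours. Qiu et al. [2026] prove that an outlier with a small gain reduces an upper bound on the norm of the normalized features. Chen et al. [2026] bound the Jacobian of RMSNorm by the inverse activation norm, and argue that massive activations regulate gradients. Both results describe the effect of an outlier that is already present. We prove that outliers are necessary for flatness and that the dynamics grows them. We know of no earlier theorem of either kind. Using a large constant coordinate to make normalization nearly linear is a known device [Akyürek et al., 2023], which we reuse in Section 4.

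## 3 Flat Language Models Must Have Outliers

### 3.1 Formulations

**Language.** There are $n$ contexts $x$, such as masked sentences, with probabilities $\mu_x>0$. We write $\mathbb E$ for the average over $x$. The target token has conditional distribution $p_x\in\mathbb R^c$. We assume that all entries are positive and that the $p_x$ are not all equal.

A vector is *centered* if its entries sum to zero. Let $\ell_x$ be the centered version of $\log p_x$, and let $\Lambda\in\mathbb R^{c\times n}$ have columns $\ell_x$. Put
$$F_x=\operatorname{diag}(p_x)-p_xp_x^\top,\qquad |v|_x^2=v^\top F_xv,\qquad g_x=\operatorname{Tr}F_x,$$
and let $\bar F=\mathbb E F_x$ and $D=\operatorname{diag}(\mu_xg_x)$.

**Model.** A smooth backbone outputs $z_x\in\mathbb R^d\setminus\{0\}$. The head computes the logits $o_x$ by
$$\hat z_x=\sqrt d\,z_x/\|z_x\|,\qquad h_x=\gamma\odot\hat z_x+\beta,\qquad o_x=Wh_x .$$
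The gain $\gamma$ and the unembedding $W$, with columns $W_j$, are trained and are not shared with the backbone. The bias $\beta$ is either trained or absent.

**Saturation and flatness.** Let $\Gamma$ be the set of parameters $\theta$ with $\operatorname{softmax}(o_x)=p_x$ for all $x$. On $\Gamma$, the trace of the Hessian of the population cross-entropy loss is
$$R(\theta)=\sum_i\mathbb E\,|\partial o_x/\partial\theta_i|_x^2. \tag{1}$$
Define the *floor*
$$R_\flat=\begin{cases}0&\text{without }\beta,\\ 2\,\|\bar F^{1/2}\Lambda D^{1/2}\|_*&\text{with }\beta,\end{cases}$$
where $\|\cdot\|_*$ is the nuclear norm. Write $\Delta=R-R_\flat$.

**Measuring outliers.** Coordinate $j$ contributes $a_{xj}=|h_{xj}|\,|W_j|_x$ to the logits. For $\ell_x\neq0$, the *signal level*
$$s_x=\frac{\sum_ja_{xj}|\hat z_{xj}|}{\sum_ja_{xj}}$$
is the average size of the activations on which the prediction relies. We set $s_x=0$ if $\ell_x=0$. Since $\max_j|\hat z_{xj}|\ge1$, the largest activation is at least $1/s_x$ times this average. We call $1/s_x$ the *outlier ratio*. Finally, let $\sigma_j=\max_x|\hat z_{xj}|$.

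### 3.2 Results

**Theorem 3.1.** *For every backbone and every $\theta\in\Gamma$, we have $\Delta>0$ and*
$$\mathbb E\big[\sqrt{g_x}\,|\ell_x|_x\,s_x\big]\le\sqrt{R\Delta}. \tag{2}$$
*Moreover, the following hold with a constant $C$ that depends only on the language.*

*(a) For each $\tau>0$, zeroing the entries $h_{xj}$ with $\sigma_j>\tau$ moves each centered logit vector by at most $C\sqrt{R\Delta}/\tau$. At least $\operatorname{rank}\Lambda$ coordinates have both $\sigma_j\le C\sqrt{R\Delta}$ and a non-constant column $W_j$.*

*(b) Without $\beta$, we have $\sigma_j|\gamma_j|\le C\sqrt R$ for every $j$, whereas $\|\gamma\|\ge1/(C\sqrt R)$.*

*(c) With $\beta$, some matrix $B$ satisfies $\mathbb E[g_x\|h_x-B\ell_x\|^2]\le\Delta$.*

None of these bounds depends on width or depth. Without $\beta$, the outlier ratio is at least of order $1/R$. The large coordinates barely affect the output, and their gains are smaller than $\|\gamma\|$ by a factor of order $R$. This matches the pattern reported by Qiu et al. [2026]. Since some $\sigma_j\ge1$, part (a) also shows that the floor cannot be approached when $d\le\operatorname{rank}\Lambda$.

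Part (c) limits what flatness can do for transfer. Near the floor, a linear probe of bounded norm on the pre-training contexts is close to a linear probe on the log-probabilities. The representation becomes a logarithmic version of the "look-up table", which was the weakest representation in the comparison of Liu et al. [2022].

## 4 One Spare Coordinate Is Enough to Approach the Floor

**Transformers.** The residual stream $y$ starts as a sum of token and position embeddings. Sublayer $l$ performs
$$y\leftarrow y+O_l\,\Phi_l\big(U_l(\gamma_l\odot\mathrm{Norm}(y))\big),\qquad \mathrm{Norm}(y)=\frac{y}{\sqrt{\|y\|^2/d+\varepsilon}},$$
where $\varepsilon\ge0$ is fixed. The matrices $U_l,O_l$ and the normalization act at each position. The parameter-free map $\Phi_l$ is multi-head softmax attention, GeLU or SwiGLU. The output $z_x$ is the final stream at the predicted position plus a trained bias $b$.

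The *plain* transformer is the same network with all normalizations, including the last, replaced by the identity, and with no $\beta$.

A saturated model is *regular* if the Jacobian of its centered logits has full rank $n(c-1)$. The regular points form a manifold $\Gamma_{\rm reg}$, along which the rank of the Hessian equals the codimension. This is the local form of the manifold assumption of Liu et al. [2022].

**Main intuitions.** Give the stream one large coordinate $M$ that nothing reads. The normalization then divides by roughly $M$, so a logit has the form $W\gamma y/M$. Each of the three factors in the numerator can be of size $M^{1/3}$. Every derivative of the logit is then $O(M^{-1/3})$, so $R\asymp M^{-2/3}$. The same coordinate flattens all inner sublayers at once.

**Theorem 4.1.** *Suppose that a plain transformer of width $d-1$ fits the language at a regular point. Then the normalized transformer with the same sublayers and width $d$ satisfies*
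$$\inf_{\Gamma_{\rm reg}}R=R_\flat,$$
*and so does every wider or deeper one. Without $\beta$, there are regular points $\theta_k$ with $\|\theta_k\|=O(k^3)$ and $R\asymp s_x\asymp k^{-2}$ whenever $\ell_x\ne0$. Every language satisfies the hypothesis with two sufficiently wide attention–MLP blocks.*

In particular, the rate in (2) is sharp for heads without a bias.

## 5 Implicit Bias Drives Transformers to the Floor

We study the flow
$$\theta'(t)=-\tfrac14\nabla_\Gamma R(\theta(t))\qquad\text{on }\Gamma_{\rm reg}, \tag{3}$$
where $\nabla_\Gamma$ is the gradient projected onto the tangent space.

This flow describes SGD in the following sense [Li et al., 2022; Liu et al., 2022]. Suppose (3) has a solution on $[0,K]$. Run SGD from $\theta(0)$ with step size $\eta$ and one fresh sample per step. Then its iterate at step $\lfloor K/\eta^2\rfloor$ converges in distribution to $\theta(K)$ as $\eta\to0$. Our dynamical theorems concern (3), so $\eta\to0$ is taken before $t\to\infty$.

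The floor is never attained, so a trajectory might stall above it, possibly while escaping to infinity. This cannot happen close to the floor.

**Theorem 5.1.** *For every language and every transformer there is $\delta_0>0$ with the following property. Each solution of (3) with $\Delta(\theta(0))<\delta_0$ either leaves $\Gamma_{\rm reg}$ in finite time or satisfies $\Delta(\theta(t))\to0$. The first alternative is impossible if $\varepsilon>0$, $n\geq3$, and the vectors $\ell_x$ are linearly independent.*

Under the hypothesis of Theorem 4.1, these initial points form a nonempty open subset of $\Gamma_{\rm reg}$. In the second alternative, Theorem 3.1 shows that every outlier ratio tends to infinity.

## 6 Outliers Provably Emerge in Zero-Layer Transformers

Now let the vectors $z_x$ themselves be the backbone parameters. This is an embedding table followed by the head. Throughout this section, $\beta$ is absent, $\operatorname{rank}\Lambda=c-1$, and $d\ge c$. We make no assumption about regularity or the existence of the flow.

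**Theorem 6.1.** *There is $R_*>0$, depending only on the language and $d$, such that every $\theta\in\Gamma$ with $R(\theta)<R_*$ is regular. The solution of (3) from such a point exists for all time. As $t\to\infty$,*
$$R\asymp t^{-1/4},\qquad \|z_x\|\asymp t^{3/8}\ \text{ for all }x,\qquad 1/s_x\asymp t^{1/4}\ \text{ whenever }\ell_x\neq0. \tag{4}$$

A model below this threshold already has outliers. The next theorem starts at an arbitrary sharpness.

**Theorem 6.2.** *Let $\theta\in\Gamma$ satisfy $\gamma_d=0$, $W_d=0$, and $z_{xd}\ne0$ for all $x$. Let $\theta^\lambda$ be obtained by multiplying every $z_x$ by $\lambda$. For all sufficiently large $\lambda$, the solution of (3) from $\theta^\lambda$ exists for all time and satisfies (4). The same holds from every point in a neighborhood of $\theta^\lambda$ in $\Gamma$.*

*If $d=c$, then along the solution from $\theta^\lambda$ we have $|z_{xd}|\asymp t^{3/8}$, while all other coordinates are $O(t^{1/8})$.*

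The factor $\lambda$ changes neither the predictions nor the normalized activations, so it introduces no outlier.

For an example, take any saturated model of width $d-1$. Append the coordinate $z_{xd}=\alpha\|z_x\|$ with zero gain and zero unembedding, and multiply $\gamma$ by $\sqrt{(1+\alpha^2)(d-1)/d}$. The case $\alpha=0$ is the zero-padded small model that Liu et al. [2022] argue SGD is biased against. For any $\alpha\neq0$ and large enough $\lambda$, the flow moves away from it, and the outlier ratio grows without bound.

## 7 Conclusion

At saturation, flatness has a floor that does not depend on model size. Approaching the floor requires outliers, and the limiting flow of SGD grows them at constant loss.

Several limits remain. We treat untied embeddings and no weight decay, and our transformers are pre-norm, unlike those in the experiments of Liu et al. We do not prove convergence from almost every initialization. With many spare coordinates, we do not show that the large activations concentrate in a few of them. The growth is also slow, and in practice adaptive optimizers produce much stronger outliers than SGD [He et al., 2024; Kaul et al., 2024]. Theorem 3.1 holds for any optimizer, but the dynamics under Adam remains open.

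## References

- Akyürek, Schuurmans, Andreas, Ma, Zhou (2023). What learning algorithm is in-context learning? ICLR.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Chen, Lin, Yao (2026). Attention sinks induce gradient sinks. arXiv:2603.17771.
- D'Acunto (2000). Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. Ann. Polon. Math.
- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.
- Dettmers, Lewis, Belkada, Zettlemoyer (2022). LLM.int8(). NeurIPS.
- Ding, Drusvyatskiy, Fazel, Harchaoui (2022). Flat minima generalize for low-rank matrix recovery. Preprint.
- Dinh, Pascanu, Bengio, Bengio (2017). Sharp minima can generalize for deep nets. ICML.
- van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
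- He, Noci, Paliotta, Schlag, Hofmann (2024). Understanding and minimising outlier features in neural network training. arXiv:2405.19279.
- Kaul, Ma, Elezi, Deng (2024). From attention to activation. arXiv:2410.17174.
- Kovaleva, Kulshreshtha, Rogers, Rumshisky (2021). BERT busters. Findings of ACL.
- Kunin, Sagastuy-Brena, Ganguli, Yamins, Tanaka (2021). Neural mechanics. arXiv:2012.04728.
- Kurdyka, Orro, Simon (2000). Semialgebraic Sard theorem for generalized critical values. J. Differential Geom.
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? arXiv:2110.06914.
- Liu, Xie, Li, Ma (2022). Same pre-training loss, better downstream. arXiv:2210.14199.
- Lyu, Li, Arora (2022). Understanding the generalization benefit of normalization layers: sharpness reduction. NeurIPS.
- Pinkus (1999). Approximation theory of the MLP model in neural networks. Acta Numerica.
- Qiu et al. (2026). A unified view of attention and residual sinks. arXiv:2601.22966.
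- Speissegger (1999). The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math.
- Sun, Chen, Kolter, Liu (2024). Massive activations in large language models. COLM.
- Wen, Li, Ma (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS.
- Ziyin, Wang, Li, Wu (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

## A Omitted Proofs in Section 3

**Proof of Theorem 3.1.** Adding a constant to a column of $W$ affects neither $\Gamma$ nor $R$, so assume that the columns are centered. On centered vectors, each $|\cdot|_x$ is equivalent to the Euclidean norm. By (1), the parameters of the head contribute
$$R_W=\mathbb E\,g_x\|h_x\|^2,\qquad R_\gamma=\sum_j\mathbb E\,\hat z_{xj}^2|W_j|_x^2,\qquad R_\beta=\|\bar F^{1/2}W\|_F^2,$$
where the last term is present only with $\beta$.

*The floor and part (c).* Suppose $\beta$ is present, and let $H$ have columns $h_x$. Put
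$$\tilde W=\bar F^{1/2}W,\qquad \tilde H=HD^{1/2},\qquad M=\tilde W\tilde H=\bar F^{1/2}\Lambda D^{1/2}.$$
Let $\Pi$ be the orthogonal projection onto the row space of $M$, which is also the row space of $\Lambda D^{1/2}$. Then $M=\tilde W(\tilde H\Pi)$. The inequality $\|X\|_F^2+\|Y\|_F^2\ge2\|XY\|_*$ gives
$$R_\beta+R_W=\|\tilde W\|_F^2+\|\tilde H\Pi\|_F^2+\|\tilde H(I-\Pi)\|_F^2\ge R_\flat+\|\tilde H(I-\Pi)\|_F^2 .$$
Since $\tilde H\Pi=B\Lambda D^{1/2}$ for some $B$, this proves (c).

With or without $\beta$, we now have $\Delta\ge R_\gamma$. If $R_\gamma=0$, then each $j$ has $\sigma_j=0$ or $W_j=0$, and the logits do not depend on $x$. This was excluded, so $\Delta>0$.

*Inequality (2).* The triangle inequality gives $|\ell_x|_x\le\sum_ja_{xj}$. Hence
$$|\ell_x|_x\,s_x\le\sum_j|h_{xj}|\,|W_j|_x\,|\hat z_{xj}|\le\|h_x\|\Big(\sum_j\hat z_{xj}^2|W_j|_x^2\Big)^{1/2}.$$
Multiply by $\sqrt{g_x}$, average, and apply Cauchy–Schwarz. The result is at most $\sqrt{R_WR_\gamma}\le\sqrt{R\Delta}$.

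*Parts (a) and (b).* The formulas for $R_W$ and $R_\gamma$ give
$$\|h_x\|^2\le CR,\qquad \sum_j\sigma_j^2\|W_j\|^2\le C\Delta .$$
Therefore $\|\sum_{j:\sigma_j>\tau}W_jh_{xj}\|\le C\sqrt{R\Delta}/\tau$.

Take $\tau$ to be a large multiple of $\sqrt{R\Delta}$. The remaining coordinates then produce a logit matrix whose distance from $\Lambda$ is less than the least nonzero singular value of $\Lambda$. That matrix has rank at least $\operatorname{rank}\Lambda$, which proves (a).

Without $\beta$, we have $\sigma_j|\gamma_j|=\max_x|h_{xj}|\le C\sqrt R$. Also,
$$\|\ell_x\|\le\|\gamma\|\Big(\sum_j\sigma_j^2\|W_j\|^2\Big)^{1/2}\le C\|\gamma\|\sqrt R .$$
Choosing $x$ with $\ell_x\ne0$ proves (b). ∎

## B Omitted Proofs in Section 4

**Proof of Theorem 4.1.** Zero coordinates and zero sublayers can be added to a plain transformer without losing regularity. It therefore suffices to treat width $d$.

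*Step 1: the lift.* Given plain parameters $\xi$ and a large $k$, define a normalized model as follows.

- Multiply the embeddings, $b$, and all $O_l,U_l,\gamma_l$ by $k$.
- Without $\beta$, multiply both $\gamma$ and $W$ by $k$. With $\beta$, multiply $\gamma$ by $k^2$, keep $W$, and set $\beta=0$.
- Append a coordinate. All new entries are zero, except that every position embedding receives the entry $\sqrt d\,k^3$.

The new entries of the embeddings, of $b$, and of the $O_l$ write to the last coordinate. We let them vary and denote them by $\sqrt d\,k^3\nu$. Let $\nu_0$ be the value of $\nu$ just specified.

Write the stream at a position as $(ky,\sqrt d\,k^3m)$, so that $m=1$ when $\nu=\nu_0$. The input to $\Phi_l$ is
$$\frac{U_l(\gamma_l\odot y)}{\sqrt{m^2+k^{-4}\|y\|^2/d+\varepsilon k^{-6}}},$$
and the head has the same form with $\varepsilon=0$. Thus the logits are a smooth function of $(\xi,\nu,1/k)$ near $(\xi_0,\nu_0,0)$, where $\xi_0$ is the given regular point. At $(\xi,\nu_0,0)$ they are the logits of the plain model.

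By the implicit function theorem, there are $\xi_k\to\xi_0$ whose lifts $\theta_k$ lie in $\Gamma_{\rm reg}$. Clearly $\|\theta_k\|=O(k^3)$.

*Step 2: derivatives.* A parameter that was multiplied by $k$ or $k^2$ has logit derivative $O(1/k)$. A parameter in $\sqrt d\,k^3\nu$ has derivative $O(k^{-3})$. The new gains and the new entry of $\beta$ are multiplied by zero columns of $U_l$ or $W$. Those columns are in turn multiplied by zero inputs. All of these therefore have derivative zero.

Without $\beta$, this gives $R(\theta_k)=O(k^{-2})$. For $j<d$, the quantities $k^2\hat z_{xj}$ and $a_{xj}$ converge to the activations and contributions of the plain model, while $a_{xd}=0$. A positive contribution requires a nonzero activation, so $s_x\asymp k^{-2}$ whenever $\ell_x\ne0$. Then (2) gives $R\asymp k^{-2}$.

With $\beta$, we obtain
$$R(\theta_k)\to\|\tilde W\|_F^2+\|\tilde H\|_F^2,$$
where $\tilde W$ and $\tilde H$ are defined as in Appendix A for the plain model.

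*Step 3: balancing.* In a plain model, the gains enter only through $U_l\operatorname{diag}(\gamma_l)$ and $W\operatorname{diag}(\gamma)$. We may thus absorb them and set them to one without losing regularity.

For an invertible $T$, multiply the embeddings, $b$ and $O_l$ on the left by $T$. Multiply $U_l$ and $W$ on the right by $T^{-1}$. This preserves the logits and regularity, and replaces $(\tilde W,\tilde H)$ by $(\tilde WT^{-1},T\tilde H)$.

For $\delta>0$, let $X=\tilde W^\top\tilde W+\delta I$ and $Y=\tilde H\tilde H^\top+\delta I$. Choose $T$ with
$$T^\top T=Y^{-1/2}(Y^{1/2}XY^{1/2})^{1/2}Y^{-1/2}.$$
Then
$$\|\tilde WT^{-1}\|_F^2+\|T\tilde H\|_F^2\le2\operatorname{Tr}(Y^{1/2}XY^{1/2})^{1/2}.$$
As $\delta\to0$, the right side tends to $2\|\tilde W\tilde H\|_*=R_\flat$. Together with Theorem 3.1, this identifies the infimum.

*Step 4: the hypothesis can be met.* A sufficiently wide one-hidden-layer network with a continuous non-polynomial activation interpolates arbitrary values on a finite set [Pinkus, 1999]. A constant coordinate of the stream supplies its biases, and also reduces SwiGLU to such a network.

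Use one-hot token and position embeddings, and set the first attention sublayer to zero. Let the first MLP write a one-hot code of the pair (token, position) into fresh coordinates. Uniform attention averages these codes into further coordinates, and the averages distinguish the contexts. Let the second MLP write a one-hot code of $x$. The $z_x$ are now linearly independent. Hence $W$ can fit the language, and the Jacobian with respect to $W$ has full rank. ∎

## C Omitted Proofs in Section 5

Write $G=\|\nabla_\Gamma R\|$. Along (3), we have $R'=-G^2/4$ and $\|\theta'\|^2=-R'/4$. Consequently,
$$\int_0^tG^2\le4R(\theta(0)),\qquad \int_0^t\|\theta'\|\le\tfrac12\sqrt{tR(\theta(0))}. \tag{5}$$
A solution on a bounded time interval therefore has a limit. It extends further if that limit lies in $\Gamma_{\rm reg}$.

The functions $\exp$ and $\operatorname{erf}$ are definable in an o-minimal expansion of the real field [Speissegger, 1999]. Hence so are $\Gamma_{\rm reg}$, $R$ and $G$. We use the following standard facts [van den Dries, 1998]:

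- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- Definable families of nonempty sets have definable selections.
- Definable functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces in a definable family.

The next lemma is a version of the Sard theorem for asymptotic critical values [Kurdyka et al., 2000; D'Acunto, 2000]. We prove it because $\Gamma_{\rm reg}$ need not be closed.

**Lemma C.1.** *Let $\varphi(a)=\inf\{(1+\|\theta\|)G(\theta):\theta\in\Gamma_{\rm reg},\ R(\theta)=a\}$, with $\varphi(a)=1$ if there is no such $\theta$. Then $\varphi$ has finitely many zeros.*

*Proof.* For $\rho,s>0$, let $E_{\rho,s}$ be the set of values of $R$ on $\{\theta\in\Gamma_{\rm reg}:\|\theta\|\le\rho,\ G\le s/\rho\}$. Select a point $\theta(a)$ of this set for each $a\in E_{\rho,s}$, definably in $(a,\rho,s)$.

The coordinates of $\theta(a)$ are bounded by $\rho$ and have a bounded number of monotone $C^1$ pieces. These pieces therefore have total length at most $C\rho$. On each piece,
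$$1=\langle\nabla_\Gamma R,\,d\theta/da\rangle\le(s/\rho)\,\|d\theta/da\| .$$
So $E_{\rho,s}$ has Lebesgue measure at most $Cs$.

If $\varphi(a)=0$, there are points $\theta_i$ with $R(\theta_i)=a$ and radii $\rho_i\ge\|\theta_i\|$ such that $\rho_i\to\infty$ and $\rho_iG(\theta_i)\to0$. The definable set $\{\rho:a\in E_{\rho,s}\}$ is thus unbounded, so it contains all large $\rho$. By Fatou's lemma, $\{\varphi=0\}$ has measure at most $Cs$ for every $s$. A definable null set is finite. ∎

**Proof of Theorem 5.1.** Choose $\delta_0$ so that $\varphi$ is continuous and positive on $(R_\flat,R_\flat+\delta_0)$. Suppose a global solution has $R\downarrow a>R_\flat$. Then $\varphi\ge\varphi_0>0$ on $[a,R(\theta(0))]$. By (5),
$$R'\le-\frac{\varphi_0^2}{4(1+\|\theta\|)^2}\le-\frac{1}{C(1+t)} .$$
The right side is not integrable, which contradicts $R\ge0$.

Now assume that $\varepsilon>0$ and that the $n\geq 3$ vectors $\ell_x$ are independent. At every point of $\Gamma$ the $h_x$ are independent, so the Jacobian in $W$ has full rank and the point is regular. A solution can therefore stop only if some $z_x$ tends to zero.

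Let $u_x=z_x/\|z_x\|$, and let $A$ be $\sqrt d\,W\operatorname{diag}(\gamma)$ with its columns centered. The bias $b$ contributes at least
$$\mu_x\|F_x^{1/2}A(I-u_xu_x^\top)\|_F^2\,/\,\|z_x\|^2$$
to $R$. Since $R$ is bounded, $z_x\to0$ forces the limit of $A$ to have rank at most one. Pass to a subsequence along which all the unit vectors converge. The term $W\beta$ adds at most one to the rank, so $\operatorname{rank}\Lambda\le2<n$, a contradiction. ∎

## D Omitted Proofs in Section 6

Shifting a column of $W$ by a constant is an isometry preserving $\Gamma$ and $R$. The column means are thus constant along (3), and we take them to be zero. Implied constants depend only on the language and $d$, unless stated otherwise. Put
$$r_x=\|z_x\|,\qquad u_x=z_x/r_x,\qquad A=\sqrt d\,W\operatorname{diag}(\gamma),$$
$$N=\sum_xr_x^2,\qquad P=\|W\|_F^2+\|\gamma\|^2,\qquad S_x=\sum_j|A_j|_x^2\asymp\|A\|_F^2,\qquad V_x=|\ell_x|_x^2 .$$
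On $\Gamma$ we have $Au_x=\ell_x$ and $\partial o_x/\partial z_x=A(I-u_xu_x^\top)/r_x$. Thus $R=R_h+R_z$, where
$$R_h=d\sum_j\mathbb E\big[(g_x\gamma_j^2+|W_j|_x^2)\,u_{xj}^2\big]\asymp\sum_j\sigma_j^2\big(\gamma_j^2+\|W_j\|^2\big), \tag{6}$$
$$R_z=\sum_xR_{z,x},\qquad R_{z,x}=\mu_x(S_x-V_x)/r_x^2 . \tag{7}$$
Every tangent vector $v$ satisfies $\langle v,\theta'\rangle=-\frac14\,dR(v)$. A dot denotes differentiation along $v$, and a prime denotes differentiation in time.

**Lemma D.1.** *On $\Gamma_{\rm reg}$, we have $\sqrt N\,G\ge2R_z$. Along (3),*
$$(r_x^2)'=R_{z,x},\qquad P(t)\le P(0)+C\big(1+\sqrt{R(0)N(t)}\big).$$

*Proof.* The direction $\dot z_x=z_x$, for a single $x$, is tangent and has $dR=-2R_{z,x}$. This gives the formula for $(r_x^2)'$. The sum of these directions has norm $\sqrt N$, which gives the bound on $G$.

The direction $(\dot W_j,\dot\gamma_j)=(W_j,-\gamma_j)$ is also tangent. It shows that $Q_j=\|W_j\|^2-\gamma_j^2$ satisfies
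$$Q_j'=d\,\mathbb E\big[(g_x\gamma_j^2-|W_j|_x^2)\,u_{xj}^2\big].$$
Take a large constant $C$. If $Q_j>C\|W_j\||\gamma_j|$, then $\|W_j\|>C|\gamma_j|$, and so $Q_j'\le0$. Similarly, $Q_j'\ge0$ if $Q_j<-C\|W_j\||\gamma_j|$. Hence
$$|Q_j(t)|\le|Q_j(0)|+C\sup_{t_1\le t}\|A_j(t_1)\| .$$
Now $P\le\sum_j(|Q_j|+2\|W_j\||\gamma_j|)$, and (7) gives $\|A\|_F^2\lesssim1+RN$. Since $R$ is non-increasing and $N$ is non-decreasing, the bound on $P$ follows. ∎

**Lemma D.2.** *Let $\theta\in\Gamma$ have $R$ sufficiently small, and put $\delta=R^{2/3}$. Then $\theta$ is regular, and $r_x^2\gtrsim R^{-3}$ for all $x$. Moreover, some tangent vector $v$ satisfies*
$$dR(v)\le-R_h+C\delta R,\qquad\|v\|^2\le(1+C\delta)N+P/4 .$$

*Proof.* By (6), $\sum_j\sigma_j^2\|A_j\|\lesssim R$. For a context with $\ell_x\neq0$, Cauchy–Schwarz gives
$$1\lesssim\|\ell_x\|^2\lesssim\Big(\sum_j\sigma_j\|A_j\|\Big)^2\lesssim R\,\|A\|_F .$$
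Therefore $S_x\gtrsim R^{-2}$ and $V_x=O(R^2)(S_x-V_x)$ for every $x$. Then (7) gives $r_x^2\gtrsim R^{-3}$.

Let $J=\{j:\sigma_j\le R^{1/3}\}$. Split $u_x=u_x^{\rm s}+u_x^{\rm b}$ into its small part, supported on $J$, and its big part, supported off $J$. Then
$$\|u_x^{\rm s}\|^2\lesssim\delta,\qquad\|Au_x^{\rm b}\|\lesssim R^{-1/3}\sum_j\sigma_j^2\|A_j\|\lesssim\delta .$$

*Corrections.* Fix $x$. For $\alpha\in\mathbb R^n$, put
$$w=(I-u_xu_x^\top)\sum_{x'}\alpha_{x'}u_{x'}^{\rm s}.$$
Then $w\perp u_x$ and $|w_j|\lesssim\sigma_j\|\alpha\|$. Also, $Aw=\Lambda\alpha+O(\delta)\|\alpha\|$.

The matrix $\Lambda$ maps onto the centered vectors. For small $\delta$, every centered $e$ is therefore of the form $Aw$ with $w\perp u_x$ and $|w_j|\lesssim\sigma_j\|e\|$. The $z_x$ vary independently, so $\theta$ is regular.

*The direction.* Set $(\dot W_j,\dot\gamma_j)=\pm\frac12(W_j,\gamma_j)$, with sign $+$ on $J$ and $-$ off $J$. Set $\dot z_x=r_x(u_x^{\rm b}+w_x)$, where $w_x$ is the correction with
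$$Aw_x=Au_x^{\rm b}-\|u_x^{\rm s}\|^2\ell_x=O(\delta).$$
Then
$$\dot r_x/r_x=\|u_x^{\rm b}\|^2,\qquad \dot u_x=u_x^{\rm b}-\|u_x^{\rm b}\|^2u_x+w_x .$$
Thus $\dot Au_x+A\dot u_x=Au_x^{\rm s}-\|u_x^{\rm b}\|^2\ell_x+Aw_x=0$, so $v$ is tangent. The bound on $\|v\|$ follows from $\|u_x^{\rm b}+w_x\|\le1+C\delta$.

On $J$, we have $\dot u_{xj}=-u_{xj}+O(\delta\sigma_j)$. Off $J$, we have $\dot u_{xj}=O(\delta\sigma_j)$. In both cases, the $j$-th term of (6) has derivative equal to minus itself, up to $O(\delta)\sigma_j^2(\gamma_j^2+\|W_j\|^2)$. Hence $dR_h(v)=-R_h+O(\delta R)$.

Finally, $\dot S_x\le2S_x$, so
$$dR_{z,x}(v)\le\frac{2\mu_x}{r_x^2}\Big(V_x+\|u_x^{\rm s}\|^2(S_x-V_x)\Big)\lesssim\delta R_{z,x}.\qquad∎$$

**Proof of Theorem 6.1.** Choose $R_*\le1$ so that Lemma D.2 applies, with $C\delta\le\frac12$. Along the flow, $R$ does not increase and each $r_x$ does not decrease. Every finite-time limit is therefore regular, and the solution is global. From now on, constants may depend on the initial point.

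Lemmas D.1 and D.2 give $P/N\lesssim N^{-1/2}\lesssim R^{3/2}\le\delta$. Thus $\|v\|^2\le(1+C_1\delta)N$, and
$$\sqrt N\,G\ge\frac{R_h-C\delta R}{\sqrt{1+C_1\delta}},\qquad\sqrt N\,G\ge2R_z .$$
Averaging these bounds with weights $\frac23$ and $\frac13$ yields
$$\sqrt N\,G\ge\frac{2R}{3(1+C_2R^{2/3})}. \tag{8}$$
Multiply (8) by $\sqrt N\,G\ge2R_z=2N'$ and use $R'=-G^2/4$. This gives
$$(1+C_2R^{2/3})\frac{R'}{R}\le-\frac{N'}{3N}.$$
So $\log R+\frac32C_2R^{2/3}+\frac13\log N$ is non-increasing, and $N\lesssim R^{-3}$. With Lemma D.2, we get $r_x^2\asymp N\asymp R^{-3}$.

Now (8) gives $-R'\gtrsim R^5$, so $R\lesssim t^{-1/4}$. Since $N'\le R$, it follows that $N\lesssim t^{3/4}$, and hence $R\gtrsim t^{-1/4}$. This proves the first two rates.

Let $\ell_x\neq0$. By (2), $s_x\lesssim R$. Conversely, $a_{xj}=|A_j|_x|u_{xj}|$, so Cauchy–Schwarz gives
$$s_x\ge\frac{\sum_ja_{xj}}{\sum_j|A_j|_x}\gtrsim\frac1{\|A\|_F}.$$
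Since $\|A\|_F^2\lesssim1+RN\lesssim R^{-2}$, we conclude that $s_x\asymp R$. ∎

The last proof needs to know that the norms $r_x$ change slowly when they are large.

**Lemma D.3.** *For all $C_0,\kappa>0$ there is $N_0$ with the following property. Every regular point with $R\le C_0$, $P\le C_0\sqrt N$ and $N\ge N_0$ satisfies $R_z\le\kappa(1+\sqrt N\,G)$.*

*Proof.* Consider the regular points that satisfy the first two bounds and violate the conclusion. They form a semialgebraic set. If $N$ is unbounded on this set, it contains a semialgebraic $C^1$ curve $\theta(\rho)$, defined for large $\rho$, with $\sqrt N=\rho$.

Every bounded semialgebraic function $f$ satisfies $\rho\,df/d\rho\to0$, by its Puiseux expansion. Apply this to $R$, to $z/\rho$, and to $(W,\gamma)/\sqrt\rho$. Let $e$ be the tangent vector with $\dot z=z$ and $\dot W=\dot\gamma=0$. We obtain
$$\rho\,\frac{dR}{d\rho}\to0,\qquad \Big\|\rho\,\frac{d\theta}{d\rho}-e\Big\|=o(\rho).$$
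Therefore
$$2R_z=-dR(e)=-\rho\frac{dR}{d\rho}+\Big\langle\nabla_\Gamma R,\ \rho\frac{d\theta}{d\rho}-e\Big\rangle\le o(1)+o(\rho)\,G .$$
For large $\rho$ this contradicts the violation. ∎

**Proof of Theorem 6.2.** Write $m_x=z_{xd}$, and take $\lambda\ge1$. Constants may depend on $\theta$ but not on $\lambda$. In particular, $R(\theta^\lambda)\le R(\theta)$, and $r_x(t)\ge a\lambda$ for some $a>0$.

*Step 1: regularity.* Suppose $A_d=0$ and $m_x\neq0$. Any vector can be made orthogonal to $u_x$ by changing its last entry, and this does not change its image under $A$. Since $A$ maps onto the centered vectors, such points of $\Gamma$ are regular.

The reflection $(W_d,\gamma_d)\mapsto-(W_d,\gamma_d)$ is an isometry preserving $\Gamma_{\rm reg}$ and $R$. By uniqueness of solutions, $W_d$ and $\gamma_d$ stay zero.

*Step 2: an identity.* While all $m_x\ne0$, consider the direction
$$\dot W=W/2,\qquad\dot\gamma=\gamma/2,\qquad\dot m_x=r_x^2/m_x,$$
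with the other coordinates of $z_x$ fixed. It has $\dot A=A$, $\dot r_x=r_x$, and $\dot u_{xj}=-u_{xj}$ for $j<d$. It is therefore tangent, and (6) and (7) give $dR=-R_h+2\,\mathbb E[V_x/r_x^2]$. Pairing it with $\theta'$ yields
$$P'+4\sum_xr_x^2\,\frac{m_x'}{m_x}=R_h-2\,\mathbb E[V_x/r_x^2].$$
Put $\zeta_x=\log(r_x^2/m_x^2)\ge0$ and $Z=\sum_xr_x^2\zeta_x$. Using $(r_x^2)'=R_{z,x}$, we obtain
$$Z'=\sum_xR_{z,x}\zeta_x+\tfrac12\big(P'-R+3R_z\big)+\mathbb E[V_x/r_x^2].$$
Since $\zeta_x\le Z/(a\lambda)^2$, integration gives
$$Z(t)+\frac12\int_0^tR\le Z(0)+\frac{P(t)}2+\frac{Ct}{\lambda^2}+\int_0^tR_z\Big(\frac32+\frac{Z}{a^2\lambda^2}\Big). \tag{9}$$
By Grönwall's inequality, $Z$ is bounded on bounded time intervals. The $m_x$ therefore stay away from zero, and the solution is global.

*Step 3: reaching the threshold.* Write $Z(0)=\lambda^2Z_1$, where $Z_1>0$ does not depend on $\lambda$. Set $K=4Z_1/R_*$ and $T=K\lambda^2$.

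On $[0,T]$, Lemma D.1 gives $N\asymp\lambda^2$ and $P\lesssim\sqrt N$. Fix $\kappa>0$. For large $\lambda$, Lemma D.3 and (5) give
$$\int_0^TR_z\le\kappa\Big(T+C\lambda\sqrt{4TR(\theta)}\Big)\le C\kappa\lambda^2 .$$
Since $\kappa$ is arbitrary, $\int_0^TR_z=o(\lambda^2)$ as $\lambda\to\infty$.

Grönwall's inequality applied to (9) now gives $Z=O(\lambda^2)$ on $[0,T]$. Substitute this back into (9). Since $Z(T)\ge0$ and $R$ is non-increasing,
$$\tfrac12K\lambda^2R(\theta(T))\le\lambda^2Z_1+o(\lambda^2).$$
Thus $R(\theta(T))\le R_*/2+o(1)$, and Theorem 6.1 applies from time $T$. By continuous dependence on initial conditions, it also applies to trajectories that start near $\theta^\lambda$.

Finally, let $d=c$. Since $W_d=0$ and $\operatorname{rank}\Lambda=d-1$, Theorem 3.1(a) gives $\sigma_j\lesssim R$ for every $j<d$. Hence $|z_{xj}|\lesssim r_xR\asymp t^{1/8}$ for $j<d$, and $|z_{xd}|\asymp r_x\asymp t^{3/8}$. ∎
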